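\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{co}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Information and concavity in the maximum principle for\\
stochastic time-changed Volterra games}
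\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider $N$-player games for a stochastic Volterra equation driven by time-changed L\'evy noise. Every player has an own information flow and an own backward equation. We determine how much concavity the sufficient maximum principle needs. To each flow we attach an index $k\in\{1,2,\dots,\infty\}$, which counts the scenarios that the player cannot tell apart. Assume compact action sets, square integrable adjoint processes, quadratic growth and concave boundary terms. Then the conditional maximum condition yields a Nash equilibrium if the maximized weighted sums of $k$ copies of the Hamiltonian are concave. Conversely, for positive time-change rates and at least two actions, every family of Hamiltonians without this property produces a counterexample under the same flow. Arrow's condition is the case $k=1$, and it is a valid criterion only under full information. The proofs rest on a bound for the gain from a deviation, which allows general action sets and kernels with no regularity in time. Under the growth assumption, this bound is the exact supremum over all games with the same Hamiltonians.
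\end{abstract}

\section{Introduction}

This paper concerns stochastic games with memory in which the players are only partly informed. Player $i=1,\dots,N$ selects a control $u_i$, predictable for an information flow $\cE^{(i)}$, in order to maximize
\begin{equation}\label{J}
J_i(u):=\E\left[\int_0^TF_i(t,S_i(t),u(t))dt+\varphi_i(X(T))+\psi_i(Y_i(0))\right],\qquad u=(u_1,\dots,u_N).
\end{equation}
The common state solves the forward stochastic Volterra integral equation
\begin{equation}\label{X}
X(t)=X_0(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\!\!\int_\R\kappa(t,s,z,X(s),u(s))\mu(dsdz),
\end{equation}
and the recursive utility of player $i$ solves the backward stochastic differential equation (BSDE)
\begin{equation}\label{Y}
Y_i(t)=h_i(X(T))+\int_t^Tg_i(s,S_i(s),u(s))ds-\int_t^T\!\!\int_\R\Theta_i(s,z)\mu(dsdz)-\int_t^TdM_i(s).
\end{equation}
Here $\mu$ is a time-changed L\'evy noise, $M_i$ is a martingale orthogonal to $\mu$, and $S_i$ collects $X$, $Y_i$ and a normalized version of $\Theta_i$.

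These games were introduced, for two players, by Di Nunno and Giordano \cite{DG}, following \cite{DS,DG2,OS14}. Their main result \cite[Theorem 3.7]{DG} is a sufficient maximum principle for coefficients that are smooth in $t$. If the Hamiltonians and the boundary data are concave, and each $\hat u_i$ maximizes the conditional expectation of its Hamiltonian, then $\hat u$ is a Nash equilibrium.

Two concavity assumptions are in common use for such theorems. Mangasarian \cite{Man} asks for joint concavity in the state and the action. This is the usual assumption under partial information, see e.g.\ \cite{BO,Meng}. Concavity of the Hamiltonian is also the basis of the sufficient conditions for Volterra equations with singular kernels \cite{Ham21} and with delay \cite{DNY,KA}. Arrow \cite{AK,SS} asks only for concavity of the maximized Hamiltonian, and under full information this is enough also for jump diffusions \cite{FOS}. A conditional form of Arrow's condition is stated for partial information in \cite[Theorem 2.1]{OS15}, but Section \ref{sec:counter} gives a counterexample to it. The global maximum principles of \cite{WY,Ham25} need no concavity, but they are necessary conditions and do not verify equilibria. To our knowledge, the concavity that a partly informed player really needs has not been identified. We identify it here.

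Our first result bounds the gain of player $i$ from any deviation by a number $D_i$, computed from the Hamiltonian and the boundary data (Theorem \ref{suff}). As in \cite{DG}, we assume that the state and adjoint equations have square integrable solutions. We need no concavity, no convexity of the action sets and no regularity of $b,\kappa$ in time. Under a quadratic growth assumption, and if the player has at least two actions, $D_i$ is \emph{equal} to the supremum of the gain over all games with the same Hamiltonians (Theorem \ref{sharp}). Thus $D_i=0$ is the weakest sufficient condition that can be expressed through the Hamiltonians.

The main result turns this into a pointwise condition, for compact action sets and growth uniform in the action. Call a family of Hamiltonians $\Phi(a,\xi,v)$, with parameter $a$, state $\xi$ and action $v$, \emph{$k$-concave} if all functions
\[
(\xi_1,\dots,\xi_k)\longmapsto\max_v\sum_{j=1}^k\pi_j\Phi(a_j,\xi_j,v),\qquad\pi_j\ge0,
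\]
are concave. The flow $\cE^{(i)}$ has an index $k_i\in\{1,2,\dots,\infty\}$. With concave boundary terms, $k_i$-concavity makes the maximum principle sufficient. If it fails, so does the maximum principle in some game of that family, provided the time-change rates are positive or $\Phi$ does not involve $\Theta_i$ (Theorem \ref{main}). The conditions become strictly stronger as $k$ grows. For Hamiltonians concave in a $d$-dimensional action they stabilize at $k=d+1$, and in general no earlier (Proposition \ref{helly}). For a scalar action and smooth nondegenerate Hamiltonians of the forward state, concave in each variable, $2$-concavity is Mangasarian's condition after a change of the action variable (Theorem \ref{rigid}).

Several of our tools are known. The adjoint equations are those of \cite{Yong,SWY}, written with the non-anticipating derivative as in \cite{DG,DG2}. Verification through an excess function goes back to Leitmann and Stalford \cite{LS}. Concavity on spaces of random variables is familiar from mean-field control \cite{CD} and team theory \cite{YS}. Lemma \ref{kconc} uses Fan's minimax argument \cite{Fan}, and the name $k$-concave is modelled on $k$-positive maps \cite{Choi}. The new points are the converse statements and the classification by the information index.

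Section 2 describes the noise and two duality formulas. Section 3 contains the sufficient maximum principle, its optimality and the zero-sum case. Section 4 proves the classification, and Section 5 gives two examples. In Section 6 the sufficient conditions are extended to backward equations of Volterra type under a random time change.

\section{The time-changed noise and the framework}

Let $(\Omega,\F,P)$ carry a filtration $\mathbb F=(\F_t)_{t\in[0,T]}$ with the usual conditions and with $\F_T=\F_{T-}$. Its predictable $\sigma$-algebra is $\cP$. The time-change rates $\lambda^B,\lambda^H\ge0$ are predictable processes in $L^1(dt\times dP)$, and $\nu$ is a $\sigma$-finite measure on $\R_0=\R\setminus\{0\}$. We put
\[
\bar\nu:=\delta_0+\nu,\qquad\ell_t(z):=\lambda^B_t\one_{\{z=0\}}+\lambda_t^H\one_{\{z\neq0\}},\qquad\Lambda(dtdz):=\ell_t(z)\bar\nu(dz)dt .
\]
Given $\Lambda$, the noise $\mu$ is Gaussian on $[0,T]\times\{0\}$ and centred Poisson on $[0,T]\times\R_0$, with variance measure $\Lambda$, see \cite{DS}. Let $\mathcal I$ be the space of predictable fields in $L^2(d\Lambda\times dP)$. The only property of $\mu$ that we use is that the It\^o integrals of $\phi,\phi'\in\mathcal I$ are square integrable $\mathbb F$-martingales with predictable covariation $\int_0^\cdot\int_\R\phi\phi'd\Lambda$. So $\mathbb F$ may be the natural filtration of the noise and the rates, or its initial enlargement by the whole time change. These two cases are treated separately in \cite{DG}.

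We write $\mathcal M^\perp$ for the square integrable martingales, null at $0$, that are strongly orthogonal to all these integrals. We set $\mathcal Z:=L^2(\bar\nu)$, and $\ell^{-1/2}:=0$ on $\{\ell=0\}$.

The non-anticipating derivative \cite{DE} of $\xi\in L^2(dP)$ is its Kunita--Watanabe integrand, that is, the unique $\D\xi\in\mathcal I$ with
\begin{equation}\label{NA}
\E\left[\xi\int_0^T\!\!\int_\R\phi\,d\mu\right]=\E\int_0^T\!\!\int_\R\phi(s,z)\,\D_{s,z}\xi\,\Lambda(dsdz),\qquad\phi\in\mathcal I .
\end{equation}
The operator $\D$ is a contraction, and it acts on vectors componentwise.

Let $m:=dt+\delta_T$, and let $L^2_{\cP}(m)$ be the space of $\R^n$-valued predictable processes in $L^2(dm\times dP)$. For $p\in L^2_\cP(m)$ the fields $\E[p(t)|\F_{s-}]$ and $\D_{s,z}p(t)$ are images of $p(t)$ under bounded linear operators. Hence they have jointly measurable versions that are predictable in $s$. For fields $b(t,s)$ and $\kappa(t,s,z)$ with the same measurability we define
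\begin{equation}\label{Lp}
\cL^p_s(b,\kappa):=\int_{(s,T]}\left\{\E[p(t)|\F_{s-}]\cdot b(t,s)+\int_\R\D_{s,z}p(t)\cdot\kappa(t,s,z)\,\ell_s(z)\bar\nu(dz)\right\}m(dt).
\end{equation}

\begin{lema}\label{dual}
(a) Let $p\in L^2_\cP(m)$ and assume
\begin{equation}\label{int}
\int\E\left[\Big(\int_0^t|b(t,s)|ds\Big)^2+\int_0^t\!\!\int_\R|\kappa(t,s,z)|^2\Lambda(dsdz)\right]m(dt)<\infty .
\end{equation}
Then \eqref{Lp} converges absolutely a.e., belongs to $L^1(ds\times dP)$, and
\[
\E\int p(t)\cdot\Big(\int_0^tb(t,s)ds+\int_0^t\!\!\int_\R\kappa(t,s,z)\mu(dsdz)\Big)m(dt)=\E\int_0^T\cL_s^p(b,\kappa)ds .
\]
(b) Let $\eta,\gamma$ (real) and $\vartheta$ ($\mathcal Z$-valued) be predictable and square integrable, let $\zeta_0\in L^2(\F_0)$, and put
\[
\zeta(t)=\zeta_0+\int_0^t\eta\,ds+\int_0^t\!\!\int_\R\ell^{-1/2}\vartheta\,d\mu .
\]
Let $Y$ be adapted with $Y(T)\in L^2(dP)$ and $dY=-\gamma dt+\int_\R\Theta\,\mu(dtdz)+dM$, where $\Theta\in\mathcal I$ and $M\in\mathcal M^\perp$. Then
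\[
\E\left[\zeta_0Y(0)+\int_0^T\big(\eta Y+\langle\vartheta,\ell^{1/2}\Theta\rangle_{\mathcal Z}\big)dt\right]=\E\left[\zeta(T)Y(T)+\int_0^T\zeta\gamma\,dt\right].
\]
\end{lema}

\begin{proof}
(a) For fixed $t$, condition on $\F_{s-}$ in the drift and use \eqref{NA} in the stochastic integral. By the Cauchy--Schwarz inequality, the resulting integrals taken with absolute values are at most $2\|p(t)\|_{L^2}$ times the square root of the expectation in \eqref{int}. This bound is $m$-integrable, so Fubini's theorem applies.

(b) Apply the product rule to $\zeta Y$. Both factors have square integrable suprema and square integrable martingale parts, so the local martingales that arise are martingales. The predictable covariation of the martingale parts is $\int_0^\cdot\langle\vartheta,\ell^{1/2}\Theta\rangle_{\mathcal Z}dt$.
\end{proof}

\section{Maximum principles for partly informed players}

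The state of player $i$ is
\[
S_i(t):=\big(X(t),Y_i(t-),Z_i(t)\big)\in\bS:=\R^n\times\R\times\mathcal Z,\qquad Z_i:=\ell^{1/2}\Theta_i .
\]
Points of the separable Hilbert space $\bS$ are written $\xi=(x,y,\theta)$. Let $\bS_t$ be the subspace where $\theta=0$ on $\{\ell_t=0\}$. Let $\bH$ be the space of predictable processes $S$ with $S(t)\in\bS_t$ and $\E\int_0^T|S(t)|^2dt<\infty$.

The coefficients $b,\kappa,g_i,F_i$ may be random, and in particular they may depend on the rates. They are jointly measurable, and predictable in the time variable of integration. The functions $h_i,\varphi_i$ are $\F_T$-measurable, $\psi_i$ is deterministic, and all three are $C^1$. The free term $X_0$ lies in $L^2_\cP(m)$.

Player $i$ has a Polish action set $U_i$ and a filtration $\cE^{(i)}_t\subseteq\F_t$ with predictable $\sigma$-algebra $\cP_i$. The player chooses from a set $\cU_i$ of $\cP_i$-measurable $U_i$-valued processes. We assume that $\cU_i$ contains the constants and is stable under pasting two controls along a set in $\cP_i$. For example, $\cU_i$ may consist of all such processes, or of the square integrable ones. We write $\bar P:=dt\times dP/T$, with expectation $\bar\E$.

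\begin{defin}
A profile $u\in\cU_1\times\dots\times\cU_N$ is \emph{admissible for player $i$} if the following holds. Equations \eqref{X}--\eqref{Y} have a unique solution with $X\in L^2_\cP(m)$, $Y_i$ adapted, $\Theta_i\in\mathcal I$ and $M_i\in\mathcal M^\perp$, where \eqref{X} is required a.s.\ for $m$-a.e.\ $t$. Along this solution $b,\kappa$ satisfy \eqref{int}, $g_i$ and $h_i$ are square integrable, and $F_i,\varphi_i,\psi_i$ are integrable.

Let $\hat u$ be admissible for all players. The \emph{gain} of player $i$ is
\[
\Delta_i:=\sup\big\{J_i(u,\hat u_{-i})-J_i(\hat u):\ u\in\cU_i,\ (u,\hat u_{-i})\text{ admissible for player }i\big\}\ge0 .
\]
The profile $\hat u$ is a \emph{Nash equilibrium} if $\Delta_i=0$ for all $i$.
\end{defin}

We fix such a candidate $\hat u$ and mark with a hat all quantities evaluated along it. For a profile of actions $\mathbf v$, the Hamiltonian and the terminal function of player $i$ are
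\begin{align}
\cH_i(s,\xi,\mathbf v)&:=F_i(s,\xi,\mathbf v)+\zeta_i(s-)g_i(s,\xi,\mathbf v)+\cL^{p_i}_s\big(b(\cdot,x,\mathbf v),\kappa(\cdot,x,\mathbf v)\big),\label{H}\\
G_i(x)&:=\varphi_i(x)+\zeta_i(T)h_i(x).\nonumber
\end{align}
For $v\in U_i$ we set $H_i(s,\xi,v):=\cH_i(s,\xi,(v,\hat u_{-i}(s)))$. The gradient in $\xi$ is $\nabla=(\partial_x,\partial_y,\nabla_\theta)$. The adjoint equations are
\begin{align}
\zeta_i(t)&=\psi_i'(\hat Y_i(0))+\int_0^t\partial_y\hat H_i(s)ds+\int_0^t\!\!\int_\R\ell_s^{-1/2}\nabla_\theta\hat H_i(s)\,\mu(dsdz),\label{zeta}\\
p_i(t)&=\partial_x\hat H_i(t)\quad\text{for a.e. }t<T,\qquad p_i(T)=\partial_xG_i(\hat X(T)).\label{p}
\end{align}
The following assumption is in force throughout, for every $i$.
\begin{itemize}
\item[(A1)] Equations \eqref{zeta}--\eqref{p} have a solution with $p_i\in L^2_\cP(m)$, $\zeta_i(0)\in L^2(dP)$ and $\nabla\hat H_i\in L^2(\bar P)$. Outside a $\bar P$-null set, the integrals in \eqref{H} converge absolutely and $\cH_i$ is continuous and G\^ateaux differentiable in $\xi$. Moreover $H_i(\cdot,\hat S_i,u)\in L^1(\bar P)$ for all $u\in\cU_i$.
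\end{itemize}
The quadratic growth assumption below is used only where it is named.
\begin{itemize}
\item[(A2)] For each $u\in\cU_i$ there are $\rho\in L^2(\bar P)$ and $C>0$ such that $|\nabla H_i(t,\xi,u(t))|\le\rho(t)+C|\xi|$ for all $\xi$. Moreover $|h_i(x)|+|\partial_xG_i(x)|\le\rho'+C|x|$ for some $\rho'\in L^2(dP)$, and $|\psi_i'(y)|\le C(1+|y|)$.
\end{itemize}

\begin{obs}
If $b,\kappa$ do not depend on $t$, then \eqref{H} is the classical Hamiltonian, with the usual adjoint process $\E[\int_{(s,T]}p_i\,dm|\F_s]$. If they are smooth in $t$, the terms with $\partial_tb$ and $\partial_t\kappa$ of \cite{DG} appear on writing $b(t,s)=b(s,s)+\int_s^t\partial_rb(r,s)dr$, and likewise for $\kappa$. We attach these terms to the time $s$ at which the state and the action enter. This makes $\cH_i$ a function rather than a functional of paths.
\end{obs}

\begin{obs}
Singular kernels fit in this setting. Suppose that $|\partial_xb|\le K_1(t-s)$ and $\int_\R|\partial_x\kappa|^2\ell_sd\bar\nu\le K_2(t-s)^2$, with $K_1\in L^1$ and $K_2\in L^2$. Put $K:=2\|K_1\|_{L^1}K_1+2K_2^2$, and let $w\ge1$ be the integrable solution of $w(s)=1+2\int_{(s,T]}K(t-s)w(t)m(dt)$. The process $\sqrt w\,X$ solves an equation of the form \eqref{X}. By Fubini's theorem its right-hand side is Lipschitz on $L^2_\cP(m)$ with constant $2^{-1/2}$. The same then holds for the right-hand side of \eqref{p}, whose linear part is the adjoint of the linearized map. So after this rescaling both equations are uniquely solvable whenever their free terms are square integrable.
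\end{obs}

\subsection{A sufficient maximum principle}

The \emph{conditional maximum condition} for player $i$ reads
\begin{equation}\label{max}
\bar\E\big[H_i(\cdot,\hat S_i,u)-\hat H_i\,\big|\,\cP_i\big]\le0\qquad\text{for all }u\in\cU_i .
\end{equation}
It follows from the form used in \cite{DG}, where one conditions on $\cE^{(i)}_t$ for each $t$. We introduce the excess functions
\begin{align*}
e_i(t,\xi,v)&:=H_i(t,\xi,v)-\hat H_i(t)-\langle\nabla\hat H_i(t),\xi-\hat S_i(t)\rangle,\\
e_i^T(x)&:=G_i(x)-G_i(\hat X(T))-p_i(T)\cdot(x-\hat X(T)),\\
e_i^0(y)&:=\psi_i(y)-\psi_i(\hat Y_i(0))-\zeta_i(0)(y-\hat Y_i(0)),
\end{align*}
and the \emph{defect}
\begin{equation}\label{D}
D_i:=\sup_{u\in\cU_i}\E\int_0^T\sup_{\xi\in\bS_t}e_i(t,\xi,u(t))\,dt+\E\sup_xe_i^T(x)+\E\sup_ye^0_i(y)\ \in[0,\infty].
\end{equation}
The inner suprema can be taken over countable sets, so they are measurable. They are bounded below by their values at the candidate state, which are integrable. Note the order of the operations in \eqref{D}. The state is chosen with full knowledge of $\omega$, whereas the action is chosen with the information of the player. We also put
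\[
L_i(u,S,x^*,y^*):=\E\left[\int_0^Te_i(t,S(t),u(t))dt+e_i^T(x^*)+e_i^0(y^*)\right].
\]

\begin{lema}\label{identity}
(a) If $(u,\hat u_{-i})$ is admissible for player $i$, with state $S_i$, then
\[
J_i(u,\hat u_{-i})-J_i(\hat u)=L_i(u,S_i,X(T),Y_i(0)).
\]
(b) Under (A2), each $L_i(u,\cdot)$ is finite and continuous on $\bH\times L^2(\F_T;\R^n)\times L^2(\F_0)$, and $D_i$ is the supremum of $L_i$ over all its arguments.
\end{lema}

\begin{proof}
We omit the index $i$.

(a) Let $\delta$ denote the difference between the values along the deviation and along $\hat u$. The two parts of Lemma \ref{dual}, with \eqref{zeta} and \eqref{p}, give
\begin{align}
\E\int_0^T\cL^p_s(\delta b,\delta\kappa)ds&=\E\left[\int_0^T\partial_x\hat H\cdot\delta X\,dt+p(T)\cdot\delta X(T)\right],\label{d1}\\
\E\left[\int_0^T\zeta\,\delta g\,dt+\zeta(T)\delta h\right]&=\E\left[\int_0^T\big(\partial_y\hat H\,\delta Y+\langle\nabla_\theta\hat H,\delta Z\rangle\big)dt+\zeta(0)\delta Y(0)\right].\label{d2}
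\end{align}
By definition, $\delta F=\delta H-\zeta\,\delta g-\cL^p(\delta b,\delta\kappa)$ and $\delta\varphi=\delta G-\zeta(T)\delta h$. Insert these in $\delta J=\E[\int_0^T\delta Fdt+\delta\varphi+\delta\psi]$ and use \eqref{d1}--\eqref{d2}.

(b) By (A2),
\[
|H(t,\xi,u(t))-H(t,\xi',u(t))|\le(\rho(t)+C|\xi|+C|\xi'|)\,|\xi-\xi'|,
\]
and similarly for $G$ and $\psi$. This gives finiteness and continuity. Clearly $L\le D$. Let $(\xi_l)$ be dense in $\bS$, and let $\Pi_t$ be the orthogonal projection on $\bS_t$. Given $u$, let $S^l(t)$ be the first maximizer of $e(t,\cdot,u(t))$ among $\hat S(t),\Pi_t\xi_1,\dots,\Pi_t\xi_l$. Then $S^l\in\bH$, and $e(t,S^l(t),u(t))$ increases to the supremum over $\bS_t$. The boundary terms are treated in the same way, and monotone convergence gives $\sup L=D$.
\end{proof}

\begin{teo}\label{suff}
Assume (A1).
\begin{enumerate}
\item[(i)] For every player, $\Delta_i\le D_i$. In particular, $\hat u$ is a Nash equilibrium if $D_1=\dots=D_N=0$.
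\item[(ii)] Assume also (A2) and \eqref{max}. Suppose that $G_i$ and $\psi_i$ are concave, and that
\begin{equation}\label{lift}
\mathbf h_i(S):=\sup_{u\in\cU_i}\E\int_0^TH_i(t,S(t),u(t))dt
\end{equation}
is a concave function of $S\in\bH$. Then $D_i=0$.
\end{enumerate}
\end{teo}

\begin{proof}
Part (i) follows from Lemma \ref{identity}(a).

For (ii), concavity gives $e_i^T\le0$ and $e_i^0\le0$. Put $f(S):=\E\int_0^TH_i(t,S(t),\hat u_i(t))dt$. Then $f\le\mathbf h_i$, and $f(\hat S_i)=\mathbf h_i(\hat S_i)$ by \eqref{max}. Let $V\in\bH$ and $\varepsilon>0$. The point $\hat S_i$ lies on the segment from $\hat S_i-\varepsilon V$ to $\hat S_i+V$, so
\[
(1+\varepsilon)f(\hat S_i)\ge\mathbf h_i(\hat S_i-\varepsilon V)+\varepsilon\,\mathbf h_i(\hat S_i+V)\ge f(\hat S_i-\varepsilon V)+\varepsilon\,\mathbf h_i(\hat S_i+V).
\]
By (A2) and dominated convergence,
\begin{equation}\label{touch}
\mathbf h_i(\hat S_i+V)-f(\hat S_i)\le\lim_{\varepsilon\downarrow0}\frac{f(\hat S_i)-f(\hat S_i-\varepsilon V)}{\varepsilon}=\E\int_0^T\langle\nabla\hat H_i,V\rangle dt .
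\end{equation}
Hence $L_i\le0$ everywhere, and Lemma \ref{identity}(b) gives $D_i=0$.
\end{proof}

\begin{obs}
Part (i) contains the jointly concave case without any use of (A2). Let $U_i\subseteq\R^d$ and $\cU_i$ be convex, and let $H_i$ be concave in $(\xi,v)$. The point $(\hat S_i,\hat u_i+r(v-\hat u_i))$ is the convex combination, with weights $r$ and $1-r$, of $(\xi,v)$ and $(\hat S_i-\frac r{1-r}(\xi-\hat S_i),\hat u_i)$. Letting $r\downarrow0$ we get
\[
\sup_\xi e_i(t,\xi,v)\le\lim_{r\downarrow0}\frac{H_i\big(t,\hat S_i,\hat u_i+r(v-\hat u_i)\big)-\hat H_i(t)}{r}.
\]
The limit is monotone, so \eqref{max} gives $D_i=0$ when $G_i$ and $\psi_i$ are concave.

We read the hypothesis of \cite[Theorem 3.7]{DG} in this joint sense. As printed, it asks for concavity in the state for each fixed action, which is not enough. Indeed, take $dX=u\,dt$, $X(0)=0$, $F=xv$, $U=[-1,1]$ and all other data zero. Then $\hat u=0$ has zero adjoint process and satisfies \eqref{max}, but $J(u)=\E[X(T)^2]/2$. Note also that concavity of $\varphi_i$ and $h_i$ passes to $G_i$ when $\zeta_i(T)\ge0$.
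\end{obs}

\subsection{Optimality of the bound}

\begin{defin}
A second game is \emph{equivalent at $\hat u$} to the given one if three conditions hold. It differs only in the coefficients $b,\kappa,g_j,F_j$. The profile $\hat u$ is admissible in it, with the same state processes. The processes $(\zeta_j,p_j)$ produce in \eqref{H} the same functions $\cH_j$, $j=1,\dots,N$.
\end{defin}

Equivalent games have the same adjoint processes, the same maximum conditions and the same defects. No hypothesis on the Hamiltonians and the boundary data can distinguish between them.

\begin{teo}\label{sharp}
Assume (A1) and (A2), and let $U_i$ have at least two points. Then the supremum of $\Delta_i$ over all games equivalent at $\hat u$ is equal to $D_i$. In particular, $\hat u_i$ is a best response in all these games if and only if $D_i=0$.
\end{teo}

\begin{proof}
The upper bound is Theorem \ref{suff}(i). For the lower bound fix $u\in\cU_i$, $S^*=(X^*,Y^*,Z^*)\in\bH$, $x^*\in L^2(\F_T;\R^n)$ and $y^*\in L^2(\F_0)$. By Lemma \ref{identity}(b) it suffices to show that the supremum is at least $L_i(u,S^*,x^*,y^*)$. We set $X^*(T):=x^*$. Since $\F_T=\F_{T-}$, we have $X^*\in L^2_\cP(m)$.

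\emph{Step 1: a family of equivalent games.} Choose two actions in $U_i$ at distance $2r>0$. Let $\check u(s)$ be the one farther from $\hat u_i(s)$, and the first one in case of a tie. Then $\check u\in\cU_i$. The function $\chi(s,v):=\min\{1,\operatorname{dist}(v,\hat u_i(s))/r\}$ equals $0$ at $\hat u_i(s)$ and $1$ at $\check u(s)$.

Let $O$ be a dense open subset of $(0,T)$. Let $\beta(t,s)\in L^2(dm\times ds\times dP)$ and $\gamma(s)\in L^2(\bar P)$ be predictable in $s$ and zero for $s\notin O$. Define, for all $j$,
\begin{gather*}
b':=\hat b(t,s)+\chi(s,v_i)\beta(t,s),\qquad\kappa':=\hat\kappa(t,s,z),\qquad g_j':=\hat g_j(s)+\chi(s,v_i)\gamma(s),\\
F_j':=\cH_j-\zeta_j(s-)g_j'-\cL_s^{p_j}(b',\kappa').
\end{gather*}
The coefficients $b',\kappa',g'_j$ do not depend on the state, so the state equations are uniquely solvable. Along $\hat u$ all new coefficients agree with the old ones. By the choice of $F_j'$ the new game is equivalent at $\hat u$.

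Let $u^O\in\cU_i$ be equal to $\check u$ on $O$ and to $u$ elsewhere. In the new game the deviation $u^O$ produces
\[
X(t)=\hat X(t)+\int_0^t\beta(t,s)ds,
\]
and $Y_i$ has driver $\hat g_i+\gamma$ and terminal value $h_i(X(T))$. By (A2) and Lemma \ref{dual}(a), this deviation is admissible for player $i$.

\emph{Step 2: the choice of $\beta$.} We claim that the processes $t\mapsto\int_0^t\beta(t,s)ds$ are dense in $L^2_\cP(m)$. Let $p\in L^2_\cP(m)$ be orthogonal to all of them. By Lemma \ref{dual}(a), for $m$-a.e.\ $t$ we have $\E[p(t)|\F_{s-}]=0$ for a.e.\ $s\in O\cap(0,t)$. Since $O$ is open and dense, we can let $s\uparrow t$ through such values. Martingale convergence gives $p(t)=\E[p(t)|\F_{t-}]=0$, which proves the claim. So $X$ can be made arbitrarily close to $X^*$ in $L^2_\cP(m)$.

\emph{Step 3: the choice of $\gamma$.} Fix $\beta$. Then $(Y_i(0),Y_i,Z_i)$ is the sum of a fixed triple and of $(Y^\gamma(0),Y^\gamma,Z^\gamma)$, where $Y^\gamma$ has driver $\gamma$ and terminal value $0$. We claim that the latter triples are dense in the product of $L^2(\F_0)$ and the $(y,\theta)$-component of $\bH$.

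Let $(\zeta_0,\eta,\vartheta)$ in this space be orthogonal to all of them, and define $\zeta$ as in Lemma \ref{dual}(b). That lemma gives $\E\int_0^T\zeta\gamma\,dt=0$ for all $\gamma$, so $\zeta=0$ a.e.\ on $O\times\Omega$. By right-continuity $\zeta$ vanishes on $[0,T)$. Uniqueness of the canonical decomposition gives $\zeta_0=0$, $\eta=0$ and $\vartheta=0$ on $\{\ell>0\}$. On $\{\ell=0\}$ we have $\vartheta=0$ by the definition of $\bH$. This proves the claim. So $(Y_i(0),Y_i,Z_i)$ can be made arbitrarily close to $(y^*,Y^*,Z^*)$.

\emph{Step 4: conclusion.} By Lemma \ref{identity}(a), the deviation $u^O$ gains $L_i(u^O,S_i,X(T),Y_i(0))$ in the new game. By Steps 2 and 3 and the continuity of $L_i(u^O,\cdot)$, the supremum in the statement is at least $L_i(u^O,S^*,x^*,y^*)$. The Lebesgue measure of $O$ can be made arbitrarily small, and both $H_i(\cdot,S^*,u)$ and $H_i(\cdot,S^*,\check u)$ are integrable. Hence the supremum is at least $L_i(u,S^*,x^*,y^*)$.
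\end{proof}

The theorem does not say that $D_i=0$ is necessary in a single given game. A criterion that uses more than the Hamiltonians, for instance a bound on the reachable states, may succeed when $D_i>0$.

\subsection{The zero-sum case}

Let $N=2$, $g_1=g_2$, $h_1=h_2$ and $(F_2,\varphi_2,\psi_2)=-(F_1,\varphi_1,\psi_1)$, so that $J:=J_1=-J_2$. We take $(\zeta_2,p_2)=-(\zeta_1,p_1)$. Then $\cH_2=-\cH_1$, and one adjoint system serves both players.

\begin{co}
Under (A1), all admissible deviations satisfy $J(u_1,\hat u_2)-J(\hat u_1,u_2)\le D_1+D_2$. Assume also (A2), and let both action sets have at least two points. Then $\hat u$ is a saddle point of every zero-sum game equivalent at $\hat u$ if and only if $D_1=D_2=0$.
\end{co}

\begin{proof}
Apply Theorem \ref{suff}(i) to both players. The games built in the proof of Theorem \ref{sharp} have $g_1'=g_2'$ and $F_2'=-F_1'$, so they are zero-sum.
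\end{proof}

\section{The concavity required by an information flow}

We now look for pointwise conditions on the Hamiltonian. The information flow enters through a single number.

\begin{defin}
The \emph{index} $k_i\in\{1,2,\dots,\infty\}$ of the flow $\cE^{(i)}$ is the supremum of the integers $k$ for which there are disjoint sets $B_1,\dots,B_k\in\cP$ with
\[
\bar\E\prod_{j=1}^k\bar P(B_j|\cP_i)>0 .
\]
\end{defin}

Testing with a set and its complement shows that $k_i=1$ exactly when $\cP_i$ and $\cP$ agree up to $\bar P$-null sets. This is full information.

Suppose next that $\F_t=\cE^{(i)}_t\vee\sigma(R)$, where $R$ takes $k$ values, as for a hidden regime of the time change. On each event $\{R=r\}$, disjoint sets of $\cP$ coincide with disjoint sets of $\cP_i$. Hence $k_i\le k$.

Finally, suppose that the noise contains a Brownian motion $B$ and that $\cE^{(i)}_t=\F_{(t-\delta)^+}$ with $\delta>0$. The sets $\{j<B(t)-B((t-\delta)^+)<j+1\}$ show that $k_i=\infty$.

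\medskip
In the rest of this section $U$ is a compact metric space with at least two points, and $A$ is a Polish space. We consider Borel functions $\Phi:A\times\bS\times U\to\R$ that are continuous in $(\xi,v)$ and G\^ateaux differentiable in $\xi$, with $|\nabla\Phi(a,\xi,v)|\le C_a(1+|\xi|)$. The parameter $a$ stands for the time, the rates, the adjoint processes and the actions of the opponents.

\begin{defin}
The family $\Phi$ is \emph{$k$-concave} if, for all $a_1,\dots,a_k\in A$ and $\pi_1,\dots,\pi_k\ge0$, the function
\begin{equation}\label{hk}
(\xi_1,\dots,\xi_k)\longmapsto\max_{v\in U}\sum_{j=1}^k\pi_j\Phi(a_j,\xi_j,v)
\end{equation}
is concave on $\bS^k$. It is \emph{$\infty$-concave} if it is $k$-concave for every $k$.

The Hamiltonian $H_i$ is \emph{of type $\Phi$} if $U_i=U$ and
\[
H_i(t,\xi,v)=c(t)\,\Phi\big(a(t),\xi+\Sigma(t),v\big)
\]
for predictable processes $c\ge0$, $a$ and $\Sigma$. We also require that $\sup_v|H_i(\cdot,0,v)|\in L^1(\bar P)$, and that $\sup_v|\nabla H_i(t,\xi,v)|\le\rho(t)+C|\xi|$ for some $\rho\in L^2(\bar P)$ and $C>0$.
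\end{defin}

Arrow's condition is $1$-concavity. Since weights may vanish, $(k+1)$-concavity implies $k$-concavity.

\begin{lema}\label{kconc}
(a) Let $k<\infty$. Then $\Phi$ is $k$-concave if and only if
\begin{equation}\label{supp}
\sum_{j=1}^k\pi_j\Big\{\Phi(a_j,\xi_j',v)-\Phi(a_j,\xi_j,\hat v)-\langle\nabla\Phi(a_j,\xi_j,\hat v),\xi_j'-\xi_j\rangle\Big\}\le0
\end{equation}
for all $a_j,\pi_j,\xi_j,\xi_j',v$ and every maximizer $\hat v$ in \eqref{hk}.

(b) The family $\Phi$ is $\infty$-concave if and only if, for all $v_0,v_1\in U$ and $r\in(0,1)$, there is a probability measure $\sigma$ on $U$ such that
\begin{equation}\label{mix}
\int_U\Phi\big(a,(1-r)\xi_0+r\xi_1,v\big)\sigma(dv)\ge(1-r)\Phi(a,\xi_0,v_0)+r\Phi(a,\xi_1,v_1)
\end{equation}
for all $a,\xi_0,\xi_1$ simultaneously.
\end{lema}

\begin{proof}
(a) The function \eqref{hk} dominates $\sum_j\pi_j\Phi(a_j,\cdot,\hat v)$ and agrees with it at $(\xi_j)$. If it is concave, the argument leading to \eqref{touch} gives \eqref{supp}. Conversely, \eqref{supp} says that \eqref{hk} has at every point an affine majorant touching it there. So it is concave.

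(b) Summing \eqref{mix} with weights $\pi_j$, for maximizers $v_0,v_1$ at the two endpoints, shows that \eqref{hk} is concave. For the converse fix $v_0,v_1,r$. For $\tau=(a,\xi_0,\xi_1)$ put
\[
f_\tau(v):=\Phi\big(a,(1-r)\xi_0+r\xi_1,v\big)-(1-r)\Phi(a,\xi_0,v_0)-r\Phi(a,\xi_1,v_1).
\]
If $\Phi$ is $k$-concave, then $\max_v\sum_j\pi_jf_{\tau_j}(v)\ge0$ for all $\tau_1,\dots,\tau_k$ and all $\pi_j\ge0$. As $\sigma$ ranges over the probability measures, the vectors $(\int f_{\tau_j}d\sigma)_{j\le k}$ form a compact convex subset of $\R^k$. If this set missed $[0,\infty)^k$, strict separation would give weights $\pi_j\ge0$ for which the maximum is negative. Hence
\begin{equation}\label{finite}
\text{for any }\tau_1,\dots,\tau_k\text{ there is }\sigma\text{ with }\int f_{\tau_j}d\sigma\ge0,\quad j=1,\dots,k.
\end{equation}
If this holds for all $k$, the weakly compact sets $\{\sigma:\int f_\tau d\sigma\ge0\}$ have the finite intersection property. So they have a common point.
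\end{proof}

Condition \eqref{mix} holds for jointly concave $\Phi$, with $\sigma=\delta_{(1-r)v_0+rv_1}$. It also holds for $\Phi=\Phi_1(a,\xi)+\Phi_2(a,v)$ with $\Phi_1$ concave and no concavity of $\Phi_2$, with $\sigma=(1-r)\delta_{v_0}+r\delta_{v_1}$.

\subsection{The classification}

\begin{teo}\label{main}
Fix the noise and the flow $\cE^{(i)}$, with index $k_i$. Let $U$ be compact and let $\Phi$ be as above.
\begin{enumerate}
\item[(i)] Let $\Phi$ be $k_i$-concave. Consider any game and candidate satisfying (A1) and (A2), with $H_i$ of type $\Phi$ and with $G_i,\psi_i$ concave. Then \eqref{max} implies $\Delta_i=0$. If this applies to every player, $\hat u$ is a Nash equilibrium.
\item[(ii)] Let $\Phi$ not be $k_i$-concave. Assume that $\lambda^B,\lambda^H>0$, or that $\Phi$ does not depend on $\theta$. Then there are a game and a candidate satisfying (A1), (A2) and \eqref{max}, with $H_i$ of type $\Phi$ and $h_i=\varphi_i=\psi_i=0$, for which $\Delta_i>0$.
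\end{enumerate}
\end{teo}

\begin{proof}
(i) By Theorem \ref{suff} it suffices to prove that $\mathbf h_i$ is concave. Let $S^0,S^1\in\bH$ and $S^r:=(1-r)S^0+rS^1$. The process $W:=(c,a,S^0+\Sigma,S^1+\Sigma)$ takes values in a Polish space. Let $Q=Q_{t,\omega}$ be its regular conditional law given $\cP_i$ under $\bar P$, and set
\[
f(r,v):=\int c\,\Phi\big(a,(1-r)\xi_0+r\xi_1,v\big)\,Q(dc,da,d\xi_0,d\xi_1),\qquad r\in[0,1].
\]
By the growth conditions, $\sup_{r,v}|H_i(\cdot,S^r,v)|$ is integrable. So for a.e.\ $(t,\omega)$ the integrand has a $Q$-integrable bound, and $f$ is continuous.

For $u\in\cU_i$ we have $\bar\E[H_i(\cdot,S^r,u)|\cP_i]=f(r,u)$. Take a dense sequence $(v_l)$ in $U$. The control that picks the first maximizer of $f(r,\cdot)$ among $v_1,\dots,v_l$ belongs to $\cU_i$. Letting $l\to\infty$, we obtain
\[
\mathbf h_i(S^r)=T\,\bar\E\max_vf(r,v).
\]
It remains to show that, almost everywhere,
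\begin{equation}\label{fconc}
\max_vf(r,v)\ge(1-r)\max_vf(0,v)+r\max_vf(1,v).
\end{equation}

Let $k_i=k<\infty$. Suppose that the support of $Q$ has more than $k$ points on a set of positive measure. Using a countable base, we find disjoint open sets $O_0,\dots,O_k$ with $\prod_jQ(O_j)>0$ on a set of positive measure. The sets $\{W\in O_j\}$ then contradict the definition of $k_i$. So $Q$ is a.e.\ carried by at most $k$ points, and \eqref{fconc} is an instance of $k$-concavity.

Let $k_i=\infty$. For fixed $(t,\omega)$ take maximizers $v_0,v_1$ of $f(0,\cdot)$ and $f(1,\cdot)$, and take $\sigma$ from Lemma \ref{kconc}(b). Multiply \eqref{mix} by $c$ and integrate with respect to $Q$. This shows that $\int f(r,v)\sigma(dv)$ dominates the right-hand side of \eqref{fconc}, which proves \eqref{fconc}.

(ii) There is a finite $k\le k_i$ for which $\Phi$ is not $k$-concave. By Lemma \ref{kconc}(a) there are $a_j,\pi_j,\xi_j,\xi_j',v$ and a maximizer $\hat v$ for which the left-hand side of \eqref{supp} equals some $\varepsilon>0$. If $\Phi$ does not depend on $\theta$, we take all $\theta$-components to be zero. In both cases $\xi_j'-\xi_j\in\bS_t$.

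Choose disjoint $B_1,\dots,B_k\in\cP$ such that $q_j:=\bar P(B_j|\cP_i)$ and $q:=\prod_jq_j$ satisfy $\bar\E q>0$. On $B_j$ put
\[
c:=\pi_j\prod_{l\ne j}q_l,\qquad a:=a_j,\qquad\Sigma:=\xi_j,\qquad S:=\xi_j'-\xi_j .
\]
Outside these sets put $c:=0$, $a:=a_1$ and $\Sigma:=S:=0$.

Consider the game with $F_i:=c\,\Phi(a,\xi+\Sigma,v_i)$ and all other data zero, and a candidate with $\hat u_i\equiv\hat v$. Then $\hat S_i=0$ and $H_i=F_i$. The right-hand sides of \eqref{zeta}--\eqref{p} do not involve the unknowns, and (A1), (A2) hold. For $u\in\cU_i$,
\[
\bar\E[H_i(\cdot,0,u)|\cP_i]=q\sum_j\pi_j\Phi(a_j,\xi_j,u).
\]
This is largest at $u=\hat v$, so \eqref{max} holds. The same computation gives
\[
D_i\ge\E\int_0^Te_i(t,S(t),v)dt=T\varepsilon\,\bar\E q>0 .
\]
By Theorem \ref{sharp} there is an equivalent game with $\Delta_i>0$. It has the same Hamiltonian and the same boundary data.
\end{proof}

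\subsection{The hierarchy of conditions}

\begin{prop}\label{helly}
(a) For every $k\ge1$ there is a family that is $k$-concave but not $(k+1)$-concave. It can be chosen to depend on the state through $x$ only, to be concave in $x$, and to be affine in $v$ on a $k$-dimensional simplex $U$.

(b) Let $U\subset\R^d$ be compact and convex, and let $\Phi$ be concave in $v$. If $\Phi$ is $(d+1)$-concave, then it is $\infty$-concave, and $\sigma$ in \eqref{mix} can be taken to be a point mass. By (a), the number $d+1$ cannot be lowered.
\end{prop}

\begin{proof}
(a) Let $A=\{0,\dots,k\}$, $U=\{v\in[0,1]^{A}:\sum_av_a=1\}$ and $\Phi(a,x,v)=-v_a(1+x^2)$, $x\in\R$. Any $k$ parameters omit some element of $A$. The corresponding vertex of $U$ shows that \eqref{hk} vanishes identically. With all $k+1$ parameters and unit weights we get the function $-1-\min_ax_a^2$. It equals $-1$ at $(0,2,2,\dots,2)$ and at $(2,0,2,\dots,2)$, and $-2$ at their midpoint.

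(b) The functions $f_\tau$ in the proof of Lemma \ref{kconc} are now concave, so the sets $\{f_\tau\ge0\}$ are compact and convex. By \eqref{finite} and Jensen's inequality, any $d+1$ of them contain the barycentre of a suitable $\sigma$. Helly's theorem states that a family of compact convex subsets of $\R^d$ has a common point if any $d+1$ of its members do. The point mass at such a point satisfies \eqref{mix}.
\end{proof}

\begin{co}
In the setting of Theorem \ref{main}(i), Arrow's condition is enough under full information. For every flow with $k_i\ge2$ there is a game with zero boundary data in which $H_i$ is concave in the state, affine in a scalar action and satisfies Arrow's condition, and in which \eqref{max} holds but $\Delta_i>0$.
\end{co}

\begin{proof}
Combine Theorem \ref{main} with Proposition \ref{helly}(a) for $k=1$.
\end{proof}

For a scalar action and a regular Hamiltonian, any loss of information leads back to joint concavity, in a suitable scale. The comparison of ratios in the proof resembles the signed-ratio condition of \cite{QS}.

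\begin{teo}\label{rigid}
Let $U=[\underline v,\overline v]$, and let $\Phi=\Phi(a,x,v)$ be $C^2$ in $(x,v)\in\R^n\times U$. Assume that $\Phi_{xx}$ is negative definite, that $\Phi_{vv}\le0$, and that $\Phi_v(\cdot,\cdot,v)$ takes both signs for each $v\in U$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi$ is $2$-concave;
\item[(ii)] $\Phi$ is $\infty$-concave;
\item[(iii)] there is an increasing $C^1$-diffeomorphism $\phi$ from an interval onto $U$ such that $(x,r)\mapsto\Phi(a,x,\phi(r))$ is concave for every $a$.
\end{enumerate}
\end{teo}

\begin{proof}
Condition (iii) gives \eqref{mix} with a point mass, hence (ii), hence (i). Assume (i) and put
\[
R:=\max_{\eta\in\R^n}\big\{\eta^\top\Phi_{xx}\eta+2\Phi_{vx}\eta+\Phi_{vv}\big\}=\Phi_{vv}-\Phi_{vx}\Phi_{xx}^{-1}\Phi_{xv}.
\]
Let $v$ be an interior point and suppose that $\sum_{j=1}^2\pi_j\Phi_v(a_j,x_j,v)=0$. By concavity in the action, $v$ is a maximizer in \eqref{hk}. Apply \eqref{supp} with $\hat v=v$, the states $x_j+\varepsilon\eta_j$ and the action $v+\varepsilon$. The terms of first order in $\varepsilon$ cancel. Maximizing the second-order terms over $\eta_1,\eta_2$ gives
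\[
\sum_{j=1}^2\pi_jR(a_j,x_j,v)\le0 .
\]
In particular $R\le0$ wherever $\Phi_v=0$. If $\Phi_v(a_1,x_1,v)>0>\Phi_v(a_2,x_2,v)$, the weights $\pi_j=1/|\Phi_v(a_j,x_j,v)|$ give
\begin{equation}\label{ratio}
\frac R{\Phi_v}(a_1,x_1,v)\le\frac R{\Phi_v}(a_2,x_2,v).
\end{equation}
Let $\Gamma(v)$ be the supremum of $R/\Phi_v$ over the points $(a,x)$ with $\Phi_v(a,x,v)>0$. Considering the three possible signs of $\Phi_v$, we conclude that
\begin{equation}\label{Gamma}
R(a,x,v)\le\Gamma(v)\Phi_v(a,x,v)\qquad\text{for all }a,x\text{ and all interior }v .
\end{equation}
The superlevel sets $\{\Gamma>\text{const}\}$ are open, so $\Gamma$ is Borel. Near any point of $U$, including the endpoints, \eqref{ratio} bounds $\Gamma$ from both sides by continuous functions. Hence $\Gamma$ is bounded.

Let $\phi$ be the inverse of $v\mapsto\int_{\underline v}^v\exp\big(\int_{\underline v}^s\Gamma\big)ds$. Then $\phi'$ is positive and Lipschitz, and $\phi''=-\Gamma(\phi)(\phi')^2$ a.e. The function $r\mapsto\Phi(a,x+r\eta,\phi(r))$ has an absolutely continuous derivative. By \eqref{Gamma}, its second derivative satisfies, almost everywhere,
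\[
\eta^\top\Phi_{xx}\eta+2\phi'\Phi_{vx}\eta+(\phi')^2(\Phi_{vv}-\Gamma\Phi_v)\le(\phi')^2(R-\Gamma\Phi_v)\le0 .
\]
Along lines on which $r$ is constant, concavity follows from the assumption on $\Phi_{xx}$. This proves (iii).
\end{proof}

\section{Two examples}

\subsection{About the conditional Arrow condition, a counterexample}\label{sec:counter}

The condition in \cite[Theorem 2.1]{OS15} asks for concavity of $\xi\mapsto\operatorname{ess\,sup}_v\E[H(t,\xi,v)|\cE_t]$. Unlike \eqref{lift}, it tests only deterministic states $\xi$. This is not sufficient, even for a scalar It\^o equation with smooth deterministic coefficients.

Take one player with trivial information, $U=\R$, $T=4$, a Brownian motion $B$, no backward equation, and
\[
dX(t)=u(t)dt+dB(t),\quad X(0)=0,\qquad J(u)=-\E\int_0^4\big(u(t)-\sin X(t)\big)^2dt .
\]
For $\hat u=0$ we have $\hat X=B$, $p(t)=-\sin(2B(t))$ for $t<T$, and $p(T)=0$. The Hamiltonian is
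\[
H(t,x,v)=-(v-\sin x)^2+P_1(t)v+P_2(t),\qquad P_1(t)=\E\Big[\int_t^Tp(s)ds\Big|\F_t\Big],
\]
where $P_2$ does not depend on $(x,v)$. By symmetry, $\E P_1(t)=\E\sin B(t)=0$. So $\E H(t,\hat X(t),v)$ equals $-v^2$ plus a constant, and \eqref{max} holds. Moreover $\sup_v\E H(t,x,v)=\E P_2(t)$ is constant in $x$, hence concave.

Now $\E\sin(x+B(t))=e^{-t/2}\sin x$ and $\E\sin^2(x+B(t))=\E\sin^2B(t)+e^{-2t}\sin^2x$. For the constant control $\varepsilon$ we obtain
\[
J(\varepsilon)-J(0)=\varepsilon^2\int_0^4\big(-1+2te^{-t/2}-t^2e^{-2t}\big)dt+o(\varepsilon^2).
\]
The integral is at least $-4+(8-24e^{-2})-\frac14>0$. Thus $\hat u$ is not optimal.

\subsection{A quadratic game with unobserved activity}

Let $n=1$ and $U_i=\R$, and let $\cU_i$ consist of the square integrable controls. Let $b,\kappa$ be affine in $(x,\mathbf v)$, with no backward equations and no terminal payoffs. The reward for acting is proportional to the activity $\lambda:=\lambda^B$:
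\[
F_i(t,x,\mathbf v)=-\alpha_ix^2+2\lambda_txv_i-\gamma_iv_i^2+(\text{terms affine in }(x,v_i)),\qquad\alpha_i,\gamma_i>0 .
\]
Assume that $\bar\E[\lambda^2|\cP_i]$ is bounded. Let $\hat u$ satisfy (A1) and \eqref{max}, which here reads $\bar\E[\partial_v\hat H_i|\cP_i]=0$. The Hamiltonian has the same quadratic part as $F_i$. So (A2) holds, and
\[
\sup_xe_i(t,x,v)=\Big(\frac{\lambda_t^2}{\alpha_i}-\gamma_i\Big)(v-\hat u_i(t))^2+\partial_v\hat H_i(t)(v-\hat u_i(t)).
\]
Therefore $D_i=0$ if
\begin{equation}\label{LQ}
\bar\E[\lambda^2|\cP_i]\le\alpha_i\gamma_i\quad\text{a.e.},
\end{equation}
and $D_i=\infty$ otherwise. If \eqref{LQ} holds for all players, $\hat u$ is a Nash equilibrium, whatever the Volterra kernels are.

Joint concavity and Arrow's condition both require $\lambda^2\le\alpha_i\gamma_i$ a.e., which fails for every unbounded rate. The conditional Arrow condition requires only $\bar\E[\lambda|\cP_i]^2\le\alpha_i\gamma_i$. It misses the exact threshold \eqref{LQ} by the conditional variance of the rate.

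\section{Random time change and BSVIEs}

In \cite[Section 5]{DG}, equation \eqref{Y} is replaced by a backward stochastic Volterra integral equation (BSVIE). There the time change is deterministic, and the solution $\Theta_i(t,s,z)$ is assumed smooth in $t$. Our sufficient conditions need neither restriction. Let $m_0:=\delta_0+dt$ and consider, for $m_0$-a.e.\ $t$,
\begin{align}
Y_i(t)&=h_i(t,X(T))+\int_t^Tg_i\big(t,s,X(s),Y_i(s),Z_i(t,s),u(s)\big)ds\nonumber\\
&\quad-\int_t^T\!\!\int_\R\Theta_i(t,s,z)\mu(dsdz)-\int_t^TM_i(t,ds).\label{BSVIE}
\end{align}
Here $Y_i$ is predictable, $Z_i(t,s)=\ell_s^{1/2}\Theta_i(t,s,\cdot)$ and $M_i(t,\cdot)\in\mathcal M^\perp$. See \cite{Pop} for the solvability of such equations. In the definition of admissibility, all terms are now jointly measurable and square integrable also with respect to $m_0(dt)$.

The third component of $S_i(s)$ becomes $Z_i(\cdot,s)\one_{[0,s)}\in L^2(m_0;\mathcal Z)$. The spaces $\bS$, $\bS_s$ and $\bH$ are modified accordingly. In $\cH_i$ and $G_i$ we replace $\zeta_ig_i$ and $\zeta_i(T)h_i$ by
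\[
\int_{[0,s)}\zeta_i(t,s-)g_i(t,s,x,y,\theta(t),\mathbf v)\,m_0(dt)\qquad\text{and}\qquad\int\zeta_i(t,T)h_i(t,x)\,m_0(dt).
\]
Equation \eqref{zeta} becomes
\[
\zeta_i(t,s)=\zeta_i(t,t)+\int_t^s\!\!\int_\R\ell_r^{-1/2}\nabla_\theta\hat H_i(r)(t,z)\,\mu(drdz),\qquad t\le s\le T,
\]
with $\zeta_i(0,0)=\psi_i'(\hat Y_i(0))$ and $\zeta_i(t,t)=\partial_y\hat H_i(t)$ for $t>0$. In (A2), $|h_i(x)|$ is read as a norm in $L^2(m_0)$.

\begin{teo}
With these changes, Theorem \ref{suff} and Theorem \ref{main}(i) hold for the game \eqref{J}, \eqref{X}, \eqref{BSVIE}.
\end{teo}

\begin{proof}
Omit the index $i$. Take the difference of \eqref{BSVIE} along a deviation and along $\hat u$, multiply it by $\zeta(t,T)$, and take expectations. Since $\zeta(t,\cdot)$ is a square integrable martingale orthogonal to $\delta M(t,\cdot)$, we get
\begin{align*}
&\E\left[\zeta(t,t)\delta Y(t)+\int_t^T\langle\nabla_\theta\hat H(s)(t),\delta Z(t,s)\rangle_{\mathcal Z}\,ds\right]\\
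&\qquad=\E\left[\zeta(t,T)\delta h(t)+\int_t^T\zeta(t,s)\delta g(t,s)ds\right].
\end{align*}
Integration with respect to $m_0(dt)$ gives \eqref{d2}, with the two new terms on its left-hand side. So Lemma \ref{identity} holds. The rest of the proofs of Theorem \ref{suff} and Theorem \ref{main}(i) does not use the form of the backward equation.
\end{proof}

\end{document}
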